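# An Analysis of Reproduction Alphabets and Phase Transitions for Bregman Divergences in All Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate distortion function of a bounded scalar source under squared error is attained by a finite reproduction alphabet. In this paper, we establish a counterpart for vector sources and Bregman divergences. The unrestricted statement is false. We prove that, in every dimension and for every analytic Bregman divergence, almost every source with a density on a bounded region has a finite optimal alphabet at all distortion levels simultaneously. We also describe the whole path of optimal solutions. It is piecewise analytic, and at each phase transition exactly one atom appears or disappears. Atoms never split, so the splitting criterion of deterministic annealing detects none of these transitions. Further, we bound the expected alphabet size for arbitrary Bregman divergences.

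## 1. Introduction

Numerical work in rate distortion theory almost always uses a finite reproduction alphabet. For bounded scalar sources and squared error, this is justified by a theorem of Fix (1978) and Rose (1994). Banerjee, Dhillon, Ghosh and Merugu (2004) stated an extension to all Bregman divergences on $\mathbb R^m$, with the proof omitted, and made it the basis of their treatment of mixture estimation and the information bottleneck. They proposed to find the alphabet size by deterministic annealing (Rose, 1998), which follows the solution as the distortion decreases and enlarges the alphabet at phase transitions.

This program has two premises: the optimal alphabet is finite at each distortion, and it changes through isolated transitions that can be detected. The scalar proof of the first premise rests on the isolation of zeros of an analytic function, which fails in several variables. Indeed, the stated extension is false for $m\ge2$ (Theorem 1).

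Our main result (Theorem 2) shows that, for almost every source, the alphabet is finite at every distortion and the transitions are isolated. It also identifies the transitions. An atom enters or leaves with zero weight, at a positive distance from all the others. Splitting, the mechanism on which annealing relies, never occurs. These conclusions hold for all analytic Bregman divergences, including squared Euclidean distance, Mahalanobis distance, KL-divergence, generalized I-divergence and Itakura-Saito distance. For divergences with no further smoothness, we prove finiteness at almost every slope of the rate distortion curve (Theorem 3).

The main difficulty is that finiteness cannot be obtained by counting parameters. A curve of reproduction points imposes infinitely many conditions on the source, but the mixture it carries has infinitely many free parameters. We resolve this by a quantitative comparison. A curve imposes at least $n$ net conditions at Taylor order $n$, whereas at the relevant accuracy the set of all mixtures has metric entropy polylogarithmic in $n$.

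We first fix notation. Let $\phi$ be differentiable and strictly convex on an open convex set $S\subseteq\mathbb R^m$, and let $d_\phi(z,y)=\phi(z)-\phi(y)-\langle z-y,\nabla\phi(y)\rangle$. We call $d_\phi$ *analytic* if $\phi$ is real analytic with positive definite Hessian. Throughout, $K\subset S$ is a finite union of compact convex sets with nonempty interior, and $\hat K$ is its convex hull. A *source* is an integrable function $p>0$ on $K$, and $Z$ has density $p/\int p$.

## 2. Reproduction Alphabets for Vector Sources

The point of the rate distortion curve $R(D)$ with slope $-\beta$ is found by minimizing $I(Z;\hat Z)+\beta E[d_\phi(Z,\hat Z)]$. The minimum is

$$J(\beta)=\min_\pi\ -E\log\int e^{-\beta d_\phi(Z,y)}\pi(dy),\tag{2.1}$$

where $\pi$ ranges over distributions on $S$. The minimizer is the law of $\hat Z$, and the optimal channel is proportional to $e^{-\beta d_\phi(z,y)}\pi(dy)$ (Csiszár, 1974). We write $k(\beta)\le\infty$ for the size of its support.

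Let $\psi$ be the Legendre conjugate of $\phi$. We identify $y$ with $\eta=\beta\nabla\phi(y)$ and put $G_\beta(\eta)=\exp(\beta\psi(\eta/\beta))$, so that

$$e^{-\beta d_\phi(z,y)}=e^{-\beta\phi(z)}\,e^{\langle z,\eta\rangle}/G_\beta(\eta).$$

For a finite measure $\pi$ of mass $|\pi|$, let $f_\pi(z)=\int e^{\langle z,\eta\rangle}G_\beta(\eta)^{-1}d\pi$. Up to normalization of $\pi$, problem (2.1) is equivalent to

$$\Lambda(p)=\max_\pi\Big\{\int_Kp\log f_\pi-|\pi|\Big\},\tag{2.2}$$

and a maximizer has $|\pi|=\int p$. For $f=f_\pi$, define

$$F(\eta)=\int_K\frac{p(z)}{f(z)}e^{\langle z,\eta\rangle}dz,\qquad H=G_\beta-F.\tag{2.3}$$

The following facts are standard (Csiszár, 1974; Lindsay, 1983).

**Lemma 1** *Problem (2.2) has a unique maximizer, which is weakly continuous in $(p,\beta)\in L^1(K)\times(0,\infty)$. A measure $\pi$ is the maximizer if and only if $H\ge0$ on $\hat K$ and $H=0$ on the support of $\pi$. In that case $H>0$ outside $\hat K$.*

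**Proof:** For $y\notin\hat K$, let $y'$ minimize $d_\phi(\cdot,y)$ over $\hat K$. Then $d_\phi(z,y)\ge d_\phi(z,y')+d_\phi(y',y)$ for all $z\in K$. Hence moving mass from $y$ to $y'$ strictly improves (2.2), and $F/G_\beta$ is strictly smaller at $y$ than at $y'$.

Existence follows by compactness. The conditions on $H$ are the first order conditions of a concave problem. Strict concavity of the logarithm determines $f_\pi$ on $K$, and injectivity of the Laplace transform then determines $\pi$. Uniqueness and compactness give continuity. ∎

We call the zeros of $H$ at the optimum *contact points*. They include the support of $\pi$.

Theorem 2 of Banerjee et al. (2004) asserts that the support can have an accumulation point only when $R(D)$ equals their Shannon-Bregman lower bound. The next example disproves this. It is a variant of the familiar rotationally symmetric examples, arranged so that the source need not be symmetric.

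**Theorem 1** *Let $m\ge2$, $\phi(z)=|z|^2/2$, and let $K$ be a centered ball of radius $\rho>\sqrt{m+2}$. There is a sphere such that each of its nonempty closed subsets is the optimal alphabet at $\beta=1$ of some positive analytic source on $K$. The Shannon-Bregman lower bound is not attained for these sources.*

**Proof:** The function $g(y)=e^{-|y|^2/2}\int_Ke^{\langle z,y\rangle}dz$ is radial and vanishes at infinity. The Hessian of $\log g$ at the origin is $(\rho^2/(m+2)-1)I\succ0$. So $g$ attains its maximum $g^*$ on a sphere of positive radius.

Take any $\pi$ supported on this sphere and put $p=f_\pi/g^*$. Then $F/G_1=g/g^*$, and $\pi$ is optimal by Lemma 1. For this $\phi$ the bound is Shannon's lower bound. Equality would make $Z$ the sum of $\hat Z$ and independent Gaussian noise, which is impossible for bounded $Z$. ∎

By uniqueness, the source has no symmetry when the chosen subset has none.

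### 2.1. The Optimal Path for Almost Every Source

Let $e_1,e_2,\dots$ be orthonormal polynomials in $L^2(K)$, obtained by Gram-Schmidt in order of increasing degree, and let $d_j$ be the degree of $e_j$. Markov's inequality for convex bodies (Wilhelmsen, 1974) gives $\|\nabla q\|_\infty\le Cn^2\|q\|_\infty$ for polynomials $q$ of degree at most $n$. Thus $|q|$ exceeds half its maximum on a set of volume at least $cn^{-2m}$, and

$$\|q\|_{L^\infty(K)}\le Cn^m\|q\|_{L^2(K)}.\tag{2.4}$$

Let $U_j$ be independent and uniform on $[-1,1]$, and put

$$\xi=\sum_j\sigma_{d_j}U_je_j,\qquad\sigma_d=\exp(-\log^2(d+2)).$$

The two inequalities show that this series converges uniformly with all its derivatives.

A property holds for *almost every source* if, for every $p_0\in L^1(K)$ and every $\tau>0$, there is probability zero that $p=p_0+\tau\xi$ is a source without the property. This is prevalence in the sense of Hunt, Sauer and Yorke (1992). In particular, an arbitrarily small smooth random perturbation gives the property to any source that is bounded away from zero.

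**Theorem 2** *Let $d_\phi$ be analytic. For almost every source, there are numbers $0<\beta_1<\beta_2<\cdots\to\infty$ such that the following hold.*

*(a) $k(\beta)$ is finite for every $\beta>0$.*

*(b) On $(0,\beta_1)$ and on each $(\beta_i,\beta_{i+1})$, $k(\beta)$ is constant, and the atoms and their weights are analytic in $\beta$.*

*(c) At each $\beta_i$, exactly one atom appears or disappears. Its weight vanishes to first order in $\beta-\beta_i$, and its limiting position is distinct from the other atoms, which move continuously.*

*(d) For every $\beta>0$ and every atom $y$,*

$$\beta\,\mathrm{Cov}(Z\mid\hat Z=y)\prec\nabla^2\phi(y)^{-1}.\tag{2.5}$$

*(e) Each distortion $D$ with $0<R(D)<\infty$ corresponds to exactly one $\beta>\beta_1$. On this range $R$ is continuously differentiable, and it is analytic outside a sequence of points tending to zero.*

We prove (a) in Section 3 and the remaining parts in Section 4.

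## 3. Finiteness of the Optimal Alphabet

We need a bound on the chance of lying near a polynomial family of affine subspaces. The bound must depend only on degrees and dimensions, since our coefficients will be badly conditioned.

**Lemma 2** *Let $0\le r\le s\le M$ with $s\ge1$. For $c\in\mathbb R^r$, let $X_c=\{u\in\mathbb R^M:A(c)u=b(c)\}$, where $A(c)$ is an $s\times M$ matrix of rank $s$ for every $c$. Suppose that the entries of $A$ and $b$ are polynomials of degree at most $\Delta\ge1$. If $u$ is uniform on $[-1,1]^M$ and $0<\delta<1$, then*

$$\Pr\{\mathrm{dist}(u,X_c)\le\delta\text{ for some }c\}\le(4200M^6\Delta)^s\,\delta^{s-r}.$$

**Proof:** First fix $c$, and describe $X_c$ by an $s\times M$ matrix with orthonormal rows. By the Cauchy-Binet formula, some $s\times s$ minor has absolute value at least $M^{-s/2}$. Conditioning on the other $M-s$ coordinates of $u$ gives

$$\Pr\{\mathrm{dist}(u,X_c)\le3\delta\}\le(3\delta\sqrt M)^s.\tag{3.6}$$

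Next, $\mathrm{dist}(u,X_c)=|\Pi_cu-v_c|$, where $\Pi_c=A^T(AA^T)^{-1}A$ and $v_c=A^T(AA^T)^{-1}b$. Only parameters with $|v_c|\le2\sqrt M$ are relevant. Each entry of $\Pi_c$ and $v_c$ is a ratio of polynomials of degree at most $2s\Delta$, with positive denominator $\det AA^T$.

Compare each entry with every multiple of $\delta/M^2$ in $[-3\sqrt M,3\sqrt M]$. The outcomes are the signs of at most $T=14M^{9/2}/\delta$ polynomials in $c$. A system of $T\ge r$ polynomials of degree at most $\Delta'$ in $r$ variables has at most $(50\Delta'T)^r$ sign patterns (Warren, 1968; Pollack & Roy, 1993). So there are at most $(1400M^{11/2}\Delta/\delta)^r$ patterns here.

If two relevant parameters have the same pattern, their distance functions differ by at most $2\delta$ on the cube. Choose one parameter for each pattern and sum (3.6). ∎

**Lemma 3** *If $d_\phi$ is analytic, then for almost every source the set of contact points is finite for every $\beta>0$.*

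**Proof:** By taking a countable union, we may restrict $\beta$ and $\int p$ to a fixed compact subset of $(0,\infty)$. Constants $C$ below do not depend on the integer $n$, which will tend to infinity.

*An infinite contact set contains an arc.* The contact set is the compact zero set of the analytic function $H$. If it is infinite, it has an accumulation point, and the curve selection lemma (Łojasiewicz, 1965) gives a nonconstant analytic arc in it. Near a point $\eta_0$ where the arc has nonzero velocity, one coordinate can serve as the parameter. There are only $m$ choices, so we treat the first. The arc is then $\eta_0+c(t)$, with $c(0)=0$ and $c_1(t)=t$.

Since $H\ge0$, its gradient vanishes on the arc. Truncate $c_2,\dots,c_m$ to degree $n-1$, which leaves $r=(m-1)(n-1)$ coefficients. Then

$$\nabla H(\eta_0+c(t))=O(t^n).\tag{3.7}$$

For fixed $c$, this consists of $s=mn$ linear equations in the degree $n$ Taylor polynomial of $H$ at $\eta_0$. Their coefficients are polynomials of degree at most $n$ in the coefficients of $c$.

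The equations are independent. Indeed, the substitution

$$h\mapsto(h_1,\ h_2+c_2(h_1),\ \dots,\ h_m+c_m(h_1))$$

acts invertibly on Taylor polynomials of degree $n$. It turns (3.7) into the vanishing of the coefficients of the $mn$ distinct monomials $h_1^jh_i$, with $0\le j<n$ and $1\le i\le m$. Note that $s-r\ge n$.

*Coordinates for the Taylor polynomial.* Let $M=\binom{n+m}{m}$, so that $e_1,\dots,e_M$ span the polynomials of degree at most $n$. The numbers $e_j(\partial)H(\eta_0)$, $j\le M$, are linear coordinates for the Taylor polynomial. By (2.3), they equal

$$\gamma_j-\int_Kp\,w\,e_j,\qquad\gamma_j=e_j(\partial)G_\beta(\eta_0),\qquad w(z)=\frac{e^{\langle z,\eta_0\rangle}}{f(z)}.\tag{3.8}$$

Both $w$ and $\gamma$ depend on the source. We remove this dependence with deterministic nets of accuracy $\delta=\exp(-\log^3n)$.

*A net for $w$.* The function $1/w$ is the Laplace transform of a positive measure on a fixed ball, whose mass lies in a fixed compact subset of $(0,\infty)$. All such functions satisfy $C^{-1}\le w\le C$ on $K$.

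The Taylor polynomial of $1/w$ of degree $C\log(1/\delta)$ approximates it within $\delta^2$ on $K$ and has bounded coefficients. Rounding these coefficients to multiples of $\delta^{C}$ shows that the class has an internal $\delta$-net in the uniform norm with at most $\exp(C\log^{m+1}(1/\delta))$ elements.

*A net for $\gamma$.* The pair $(\eta_0,\beta)$ lies in a fixed compact set, near which $G_\beta(\eta)$ is jointly analytic. By Cauchy's estimates, its derivatives of order at most $n+1$ are at most $n^{Cn}$ there. Since $K$ contains a ball, the monomial coefficients of $e_1,\dots,e_M$ are at most $C^n$.

Thus $\gamma\in\mathbb R^M$ is a locally Lipschitz function of $m+1$ variables, with constant $n^{Cn}$. Its range has a $\delta$-net with at most $(n^{Cn}/\delta)^{m+1}$ elements.

*The probability estimate.* Replace $(w,\gamma)$ by the nearest net elements $(w',\gamma')$. By (2.4), the vector (3.8) changes by at most $Cn^m\delta$ in Euclidean norm.

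Fix $(w',\gamma')$, condition on $U_j$ for $j>M$, and let $u=(U_1,\dots,U_M)$. The modified vector (3.8) is an affine function of $u$. Its linear part is

$$-\tau\Big(\int_Kw'e_ie_j\Big)_{i,j\le M}\mathrm{diag}(\sigma_{d_j}).$$

Since $w'\ge C^{-1}$, the inverse of this matrix has norm at most $C/\sigma_n$.

Let $X_c$ be the set of $u$ for which the modified vector satisfies (3.7). These sets meet the hypotheses of Lemma 2 with $\Delta=n$. An infinite contact set forces $u$ to lie within $\delta'=Cn^m\delta/\sigma_n$ of some $X_c$. For large $n$, this has probability at most $n^{Cn}(\delta')^n$.

Summing over both nets, we find that the logarithm of the probability of an infinite contact set is at most

$$C\log^{3m+3}n+Cn\log n+n\log^2(n+2)-n\log^3n.$$

This tends to $-\infty$, while the event does not depend on $n$. ∎

Lemma 3 proves Theorem 2(a).

### 3.1. Arbitrary Bregman Divergences

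Even when $\phi$ is not smooth, the mixture $f_\pi$ is an entire function of $z$. This is enough for finiteness at each fixed slope.

**Theorem 3** *Let $d_\phi$ be any Bregman divergence. Let $p_0$ be bounded, let $\tau\sum_j\sigma_{d_j}\|e_j\|_\infty<\inf p_0$, and put $p=p_0+\tau\xi$. With $\bar\beta=\beta+2$,*

$$E\,k(\beta)\le C(\bar\beta\log^2\bar\beta)^m\qquad\text{for all }\beta>0.$$

*In particular, with probability one, $k(\beta)$ is finite for almost every $\beta$.*

**Proof:** By Lemma 1, $k$ is lower semicontinuous and hence measurable. Let $\bar p$ be a deterministic upper bound on $p$.

The function $t\mapsto\Lambda(p+te_j)$ is convex and has the subgradient $\langle e_j,\log f\rangle$ at $t=0$. Almost surely it has a second order expansion there, with second derivative $\lambda_j\ge0$. Let $b_j$ be the supremum of $|\langle e_j,\log f\rangle|$ over all values of $\xi$. Integrating over $U_j$ gives

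$$E\lambda_j\le b_j/(\tau\sigma_{d_j}).\tag{3.9}$$

For a bounded function $v$, let $h=f_{v\pi}/f$, where $v\pi$ is the signed measure with density $v$ relative to the optimal $\pi$. These functions form a space $V$ of dimension $k(\beta)$, by injectivity of the Laplace transform. Lemma 1 gives $\int ph=\int v\,d\pi$. Using $(1+tv)\pi$ in (2.2), we obtain

$$\Lambda(p+te_j)\ge\Lambda(p)+t\langle e_j,\log f\rangle+t^2\Big(\langle e_j,h\rangle-\frac12\int ph^2\Big)+O(|t|^3).$$

Hence $\lambda_j\ge2\langle e_j,h\rangle-\bar p\|h\|_2^2$ for all $h\in V$. If $\Pi$ is the orthogonal projection onto the closure of $V$, optimizing over $h$ gives $\lambda_j\ge\|\Pi e_j\|_2^2/\bar p$. Therefore

$$k(\beta)=\sum_j\|\Pi e_j\|_2^2\le\sum_j\min\{1,\bar p\lambda_j\}.\tag{3.10}$$

It remains to bound $b_j$. The frequencies $\eta$ in $f$ have norm at most $C\beta$. So $f$ has positive real part when $|\mathrm{Im}\,z|\le c/\bar\beta$. Consequently, $\log f$ is holomorphic and bounded by $C\bar\beta$ on a $c/\bar\beta$-neighborhood of a fixed cube containing $K$.

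Truncating its Chebyshev expansion below total degree $d$ leaves an error of at most $C\bar\beta^{m+1}e^{-c'd/\bar\beta}$. Since $e_j$ is orthogonal to polynomials of lower degree, $b_j\le C\bar\beta^{m+1}e^{-c'd_j/\bar\beta}$.

For a large constant $C'$, (3.9) now shows that the terms of (3.10) with $d_j>C'\bar\beta\log^2\bar\beta$ have bounded total expectation. The remaining terms number at most $C(\bar\beta\log^2\bar\beta)^m$. The last assertion follows from Fubini's theorem. ∎

## 4. Phase Transitions

Let $d_\phi$ be analytic. Once the alphabet is known to be finite, parameters can be counted. For $l\ge k$, take distinct points $\eta_1,\dots,\eta_l$ and put $f(z)=\sum_{j\le k}a_je^{\langle z,\eta_j\rangle}$. Let $\mathcal E(k,l)$ be the system

$$H(\eta_j)=0,\qquad\nabla H(\eta_j)=0,\qquad j=1,\dots,l,\tag{4.11}$$

with $H$ defined by (2.3). An optimum with $k$ atoms and $l-k$ further contact points solves this system with all $a_j>0$. We call these further contact points *empty*.

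**Lemma 4** *For almost every source, the following hold for all $\beta>0$.*

*(i) The Hessian $\nabla^2H$ is positive definite at every contact point.*

*(ii) At most one contact point is empty.*

*(iii) If there is an empty contact point, the Jacobian of $\mathcal E(k,k+1)$ with respect to $(\beta,a_1,\dots,a_k,\eta_1,\dots,\eta_{k+1})$ is invertible.*

**Proof:** Consider any system of equations $\int p\,q_i(x,\cdot)=b_i(x)$, $i\le s$, depending smoothly on a point $x$ of a finite dimensional manifold. Suppose that the functions $q_i(x,\cdot)$ are linearly independent for each $x$. We claim that almost surely the Jacobian in $x$ has rank $s$ at every solution.

Since polynomials are dense, the manifold is covered by countably many open sets on each of which some matrix $(\langle q_i,e_j\rangle)_{i\le s,\,j\le M}$ has rank $s$. On such a set, condition on $U_j$ for $j>M$. The system is then a submersion in $(x,U_1,\dots,U_M)$. The parametric form of Sard's theorem (Hirsch, 1976) proves the claim. In particular, there are almost surely no solutions when the manifold has dimension less than $s$.

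The system $\mathcal E(k,l)$ has this form, with functions $e^{\langle z,\eta_j\rangle}/f$ and $z_ie^{\langle z,\eta_j\rangle}/f$. These are linearly independent. Counting $\beta$, there are $1+k+lm$ unknowns and $l(m+1)$ equations. So the system has no solutions for $l=k+2$, and it has an invertible Jacobian at each solution for $l=k+1$. Together with Lemma 3, this proves (ii) and (iii).

For (i), suppose that $\nabla^2H(\eta_j)v=0$ for a unit vector $v$ at a contact point. Since $H\ge0$, the cubic term of $t\mapsto H(\eta_j+tv)$ must vanish as well. Thus

$$\nabla^2H(\eta_j)v=0,\qquad D^3H(\eta_j)[v,v,v]=0.$$

This adds $m+1$ equations and only $m-1$ unknowns to (4.11). Independence is preserved, because $1$, $z_i$, $z_i\langle z,v\rangle$ and $\langle z,v\rangle^3$ are linearly independent. The equations now outnumber the unknowns by $l-k+1\ge1$, so almost surely there is no solution. ∎

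The cubic equation is what excludes splitting. A singular Hessian alone would be expected at isolated values of $\beta$, but global optimality forces a second coincidence at the same value.

**Proof of Theorem 2(b)–(e):** Fix a source with the properties in Lemmas 3 and 4.

*Part (d).* At a contact point, $F$ and $G_\beta$ have the same value and gradient. The Hessians of their logarithms are $\mathrm{Cov}(Z\mid\hat Z=y)$ and $\beta^{-1}\nabla^2\phi(y)^{-1}$, respectively. Hence Lemma 4(i) gives (2.5).

*Local branches.* Fix $\beta_0$, with $k$ atoms and $l\in\{k,k+1\}$ contact points. Give the empty point, if any, the coefficient $a_l=0$. We show that the Jacobian of $\mathcal E(l,l)$ in $(a,\eta)$ is invertible.

For a variation $(\dot a,\dot\eta)$, write

$$\dot f=\sum_j(\dot a_j+a_j\langle z,\dot\eta_j\rangle)e^{\langle z,\eta_j\rangle},\qquad\dot H(\eta)=\int_Kp\,e^{\langle z,\eta\rangle}\dot f/f^2.$$

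A vector in the kernel satisfies $\dot H(\eta_j)=0$ and $\nabla\dot H(\eta_j)+\nabla^2H(\eta_j)\dot\eta_j=0$. Multiplying by $\dot a_j$ and $a_j\dot\eta_j$, respectively, and summing gives

$$\int_Kp\,\dot f^2/f^2+\sum_ja_j\,\dot\eta_j^T\nabla^2H(\eta_j)\dot\eta_j=0.\tag{4.12}$$

Thus $\dot f=0$, so that $\dot a=0$ and $\dot H=0$. Lemma 4(i) then gives $\dot\eta=0$. The same argument applies to $\mathcal E(k,k)$.

By the implicit function theorem, each of these systems has a locally unique solution, analytic in $\beta$ near $\beta_0$. Along the solution of $\mathcal E(l,l)$, the function $H$ is strictly convex near each $\eta_j$, has minimum zero there, and remains positive on the rest of $\hat K$. By Lemma 1, this solution is the optimum whenever its coefficients are nonnegative. If $l=k$, the optimum is therefore analytic near $\beta_0$ and has no empty contact point.

*Transitions.* Let $l=k+1$. We have $a_l'(\beta_0)\ne0$, since otherwise the tangent to the branch would contradict Lemma 4(iii). On the side of $\beta_0$ where $a_l>0$, the optimum has $k+1$ atoms and no empty contact point.

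Consider the other side. By Lemma 1, the optimal $H$ converges locally in $C^2$ as $\beta\to\beta_0$. So all contact points lie near $\eta_1,\dots,\eta_l$, with at most one near each. There is exactly one near each of the first $k$, since these carry positive mass. A contact point near $\eta_l$ would give a nearby solution of $\mathcal E(l,l)$ with $a_l\ge0$, contradicting local uniqueness. Hence the optimum is the analytic solution of $\mathcal E(k,k)$, with no empty contact point.

It follows that the values of $\beta$ with an empty contact point form a closed discrete subset of $(0,\infty)$, and that (b) and (c) hold locally.

*The two ends.* Every contact point is a fixed point of $y\mapsto\nabla\log F(\beta\nabla\phi(y))$. On $\hat K$, the derivative of this map has norm at most $\beta\,\mathrm{diam}(K)^2\max_{\hat K}\|\nabla^2\phi\|$. For small $\beta$, there is thus a single contact point, and transitions do not accumulate at zero.

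As $\beta\to\infty$, the optimal distortion $D(\beta)$ tends to zero. A source with a density cannot achieve this with a bounded number of atoms. So there are infinitely many transitions.

*Part (e).* By uniqueness, the concave function $J$ is continuously differentiable with $J'=D(\beta)$. It is analytic between transitions. Keeping $\pi$ fixed in (2.1) gives an upper bound that touches $J$, and hence

$$D'(\beta)\le-E\,\mathrm{Var}(d_\phi(Z,\hat Z)\mid Z).$$

The right side is negative when $k\ge2$, because $d_\phi(z,y)-d_\phi(z,y')$ is a nonconstant affine function of $z$ for $y\ne y'$. Since $D(\beta)$ is nonincreasing and a single atom gives the zero rate distortion, $k\ge2$ for all $\beta>\beta_1$. Thus $D(\beta)$ has a continuous inverse on this range, analytic between transitions. Finally, $R'(D(\beta))=-\beta$. ∎

The continuity argument above also shows that properties (i)–(iii), required on a compact range of $\beta$, are open in $p$. They are dense among strictly positive sources in $C^r(K)$, $0\le r\le\infty$, since $\tau$ is arbitrary. Hence the conclusion of Theorem 2 is also generic in the sense of Baire category.

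### 4.1. Deterministic Annealing Revisited

Deterministic annealing follows a local optimum and splits an atom when (2.5) ceases to be strict. For $\phi(z)=|z|^2$, this is the familiar condition $2\beta\lambda_{\max}=1$, where $\lambda_{\max}$ is the largest eigenvalue of the cluster covariance (Rose, Gurewitz & Fox, 1990).

**Corollary 1** *Let $d_\phi$ be analytic. For almost every source, suppose that an atom appears at $\beta_i$, as happens at $\beta_1$. Then the preceding $k$-atom solution continues analytically slightly beyond $\beta_i$. There it is a strict local optimum among $k$-atom solutions and satisfies (2.5), but it is not on the rate distortion curve.*

**Proof:** The continuation is the solution of $\mathcal E(k,k)$. The left side of (4.12) is minus the second variation of (2.2) among $k$-atom measures. This form is positive definite at $\beta_i$, and hence nearby. Inequality (2.5) also persists by continuity. The unique optimum, however, has $k+1$ atoms. ∎

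An annealing scheme that adds atoms only through the splitting criterion therefore leaves the optimal path at its first transition. To remain on the path, it must look for new zeros of $H$ away from the current atoms. Between transitions, it suffices to follow the nonsingular finite system (4.11).

Theorem 2 carries over to the two problems that Banerjee et al. (2004) relate to (2.1).

- **Mixture estimation.** When the scaled exponential family exists, (2.2) is its population maximum likelihood problem over all mixing distributions. For almost every source, the solution is a finite mixture at every scale.
- **Information bottleneck.** Take $Z=p(Y\mid X)$ for a finite variable $Y$, with $K$ inside the open simplex and $d_\phi$ the KL-divergence (Tishby et al., 1999). For almost every such law of $Z$, the optimal representation $p(Y\mid\hat X)$ takes finitely many values for every $\beta$, although $X$ is continuous.

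## 5. Related Work

The scalar finiteness theorem is due to Fix (1978) and Rose (1994). Jung, Kim, Matějka and Sims (2019) showed that solutions of multivariate problems of this kind often concentrate on lower dimensional sets. Circular configurations also underlie the examples of nonuniqueness in Soloff, Guntuboyina and Sen (2025). We know of no earlier valid finiteness theorem for a generic class of continuous vector sources.

The closest results concern Gaussian mixtures fitted to a finite sample at one fixed variance. Améndola and Rodriguez (2026) proved finiteness of the support in every dimension. Polyanskiy and Sellke (2025) proved, for generic scalar data under a size condition, that contact points are nondegenerate and nonempty. Gupta and Mukherjee (2026) extended this to higher dimensions. Han, Shen and Wu (2026) bounded the number of atoms for random samples, and Jiang (2026) did so after a small random reweighting of the likelihood. Theorem 3 is a population counterpart of the last result. Theorem 2 differs in that the source has infinite support and all slopes are treated at once, including those at which the alphabet changes.

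Rose (1994) described both splitting and the growth of new mass as mechanisms for transitions. Agmon et al. (2021) studied transitions for finite alphabets, and a recent preprint (arXiv:2612.40972) studies the first transition for Bregman losses. Splitting does occur in symmetric problems, where the cubic equation in Lemma 4 can hold automatically. For the amplitude constrained Gaussian channel, Fan et al. (2026) proved that splitting alternates with the appearance of a new atom.

Several ingredients of our proofs are classical. That nonisolated critical points have infinite codimension is due to Tougeron (1972), and Lemma 3 uses a quantitative version for smooth arcs. Polylogarithmic entropy bounds for mixtures go back to Ghosal and van der Vaart (2001). The proof of Theorem 3 adapts the identification of a divergence with the dimension of a face, as in Meyer and Woodroofe (2000).

## 6. Discussion

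Theorems 1 and 2 show that the finite alphabet principle fails for some vector sources and holds, along the entire rate distortion curve, for almost all of them. They also show that the typical phase transition is a global event, which a local stability test cannot detect.

Three questions remain. Our method does not decide finiteness for a specified source, such as the uniform distribution on a triangle. For nonanalytic divergences, we have proved finiteness only at almost every slope. Finally, we do not claim that the growth rate in Theorem 3 is sharp.
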